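# What Does LinUCB Learn Without Valid Confidence Sets?

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterise the instances on which LinUCB succeeds when its confidence width is replaced by a fixed $\alpha>0$. The action set may be any compact manifold with corners, smoothly embedded in a feature space of finite or infinite dimension. No convexity or curvature is assumed. Under Gaussian noise and for almost every reward function, the actions converge. The algorithm learns the value, gradient and Hessian of the reward at the limit, along the face containing it, and gathers only finite information in all remaining directions. An action is the limit with positive probability if and only if it is the strict optimum of a model that matches the true reward to second order there. This gives a necessary and sufficient condition for sublinear regret, which does not depend on $\alpha$. It holds for all smooth bodies, and for non-smooth ones such as the nuclear-norm ball. For GP-UCB with a constant width, the possible interior limits are exactly the local maxima.

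## 1 Introduction

Let $\mathcal X$ be a compact action set and $\phi:\mathcal X\to\mathcal H$ a feature map, where $\mathcal H$ is $\mathbb R^d$ or $\ell^2$. We identify $\theta\in\mathcal H$ with the function $\theta(x)=\langle\theta,\phi(x)\rangle$. In round $t$ the learner plays $x_t$ and observes $y_t=f(x_t)+\eta_t$. In a linear bandit, $f$ is an unknown $\theta^\star\in\mathbb R^d$. The regret is
$$\mathcal R_T=\sum_{t\le T}\big(f(x^\star)-f(x_t)\big),\qquad x^\star\in\arg\max f .$$
Given $\alpha,\lambda_0>0$, the algorithm $\alpha$-LinUCB plays
$$x_t\in\arg\max_{x\in\mathcal X}\big\{\hat\theta_t(x)+\alpha\|\phi(x)\|_{V_t^{-1}}\big\},$$
where $V_t=\lambda_0I+\sum_{s<t}\phi(x_s)\phi(x_s)^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s<t}y_s\phi(x_s)$. This index is the maximum of $\theta(x)$ over $\mathcal C_t(\alpha)=\{\theta:\|\theta-\hat\theta_t\|_{V_t}\le\alpha\}$. For $\mathcal H=\ell^2$, the algorithm is GP-UCB with a constant width.

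A constant width is common in practice, although it does not make $\mathcal C_t(\alpha)$ a valid confidence set. Ben Yahmed et al. (2026) proved that every $\alpha>0$ gives sublinear regret on smooth, strongly convex bodies, and that small widths fail on a polygon. They left open whether curvature is necessary. We ask: *on which instances does LinUCB need valid confidence sets, and what does it learn without them?*

We answer both questions for almost every reward function.

- *A necessary and sufficient condition.* Call $x$ an equilibrium if it is the strict maximiser of a model with the same value, gradient and Hessian as $f$ at $x$. The actions converge to an equilibrium, and each equilibrium is the limit with positive probability (Theorem 1). Regret is therefore sublinear exactly when $x^\star$ is the only equilibrium. It is then $O(\sqrt T)$ almost surely, up to iterated logarithms.

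- *Exactly two derivatives are learned.* At the limit, information about the value grows like $T$, and information about the gradient grows like $\sqrt T$. Information about the Hessian diverges, no faster than $\log T$. These rates hold up to iterated logarithms, and all other information is bounded (Theorem 3).

- *Locating a maximum reveals its Hessian.* The Hessian information is as small as the logarithmic slack in the standard concentration bound. We avoid concentration, and use the Kac–Rice formula to show that a Gaussian posterior cannot locate a maximum while remaining uncertain about the Hessian there (Proposition 8).

The characterisation is asymptotic, and its constants are random. It complements the finite-time bounds of Ben Yahmed et al., which hold for sub-Gaussian noise on a narrower class of action sets.

**Notation.** We write $\|\cdot\|$ for the norm of $\mathcal H$, $\|\cdot\|_0$ for the supremum norm on $\mathcal X$, and $\ell_T=\log\log T$. The law of the rewards under $f$ is $\mathbb P_f$.

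## 2 Related work

The closest work is Ben Yahmed et al. (2026). Our first-order estimates adapt their idea of perturbing $\hat\theta_t$ inside $\mathcal C_t(\alpha)$.

**Curvature and exploration.** Abeille et al. (2025) analyse randomised exploration on smooth, strongly convex sets. Banerjee et al. (2023), Fan et al. (2025) and Güçlü et al. (2026) study the $\sqrt T$ growth of the design matrix on spheres and similar sets. There the value and gradient at one action determine $\theta^\star$, so second-order information plays no role.

**Incomplete learning.** Bayesian agents can settle on a suboptimal action whose value they know (Rothschild, 1974; Easley and Kiefer, 1988). Constant optimism does not prevent this with two arms (Banihashem et al., 2023). For finite reward classes, Slivkins et al. (2025) show that the greedy policy fails exactly when there is a *decoy*: a model that is correct about the value of its own, truly suboptimal, best arm. Our criterion is a second-order version of theirs, and we borrow their term. The idea that small experiments reveal the slope of a smooth payoff appears in Aghion et al. (1991).

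**Adaptive least squares.** We follow Sternby (1977) and Kumar (1990) in using an auxiliary Gaussian prior to obtain results for almost every parameter. Lai and Robbins (1981) showed that stochastic approximation can estimate the slope at a root from logarithmic information. This is a one-dimensional precursor of Proposition 8. For general adaptive designs, logarithmic information does not ensure consistency (Lai and Wei, 1982).

**Bayesian optimisation.** Standard analyses of GP-UCB use growing widths (Srinivas et al., 2010). For smooth priors, regret of order $\sqrt T$ up to logarithms is known with such widths (Iwazaki, 2025; arXiv:2612.11358). Like Iwazaki, we bound the information gain through the concentration of the actions. Wu et al. (2023) prove convergence to stationary points for an algorithm designed to estimate gradients.

## 3 Assumptions

**Stochasticity.** Ties are broken by a fixed measurable rule.

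**Assumption 1 (Gaussian noise).** The $\eta_t$ are independent $\mathcal N(0,\mu^2)$ variables, with $\mu>0$.

Let $\pi$ be the law of $\sum_i\theta_i\phi^{(i)}$, where the $\phi^{(i)}$ are the coordinates of $\phi$ and the $\theta_i$ are independent $\mathcal N(0,\mu^2/\lambda_0)$. "Almost every $f$" refers to $\pi$. For $\mathcal H=\mathbb R^d$ it means Lebesgue-almost every $\theta^\star$, whatever $\mu$ and $\lambda_0$ are. For $\mathcal H=\ell^2$ it means almost every sample path of the prior used by GP-UCB.

**The action set.** A manifold with corners is a space with smooth charts onto relatively open subsets of $[0,\infty)^D$. We allow $D$ to vary between components, and we allow $D=0$. Examples are finite sets, spheres, smooth bodies and cubes. Without loss of generality, $\mathcal X$ has at least two points and the features span a dense subspace of $\mathcal H$.

**Assumption 2 (Smooth features).** The set $\mathcal X$ is a compact manifold with corners. The sample paths of $\pi$ lie in $C^{2,\gamma}(\mathcal X)$ for some $\gamma\in(0,1)$. The map $\phi$ is injective and has injective differential.

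For $\mathcal H=\mathbb R^d$, the condition on sample paths says that $\phi$ is $C^{2,\gamma}$.

In a chart at $x$, let $r$ be the coordinates that vanish at $x$, and $z$ the others. Near $x$, the set $\{r=0\}$ is the *face* through $x$. We write $\nabla$ and $\nabla^2$ for derivatives in $z$, and $\partial_j$ for the derivative in $r_j$.

The *2-jet* of $g$ at $x$ is $(g(x),\nabla g(x),\nabla^2g(x))$. The point $x$ is *critical* if $\nabla g(x)=0$, so vertices and isolated points are always critical. A critical point is *nondegenerate* if $\nabla^2g(x)$ is invertible and every $\partial_jg(x)$ is nonzero. The function $g$ *peaks* at $x$ if $x$ is its unique maximiser and is nondegenerate.

**Definition (Equilibria and decoys).** Let $N_x$ be the space of $h\in\mathcal H$ whose 2-jet at $x$ vanishes. The set of *equilibria* of $f$ is
$$S(f)=\{x\in\mathcal X:\ f+h\text{ peaks at }x\text{ for some }h\in N_x\}.$$
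A *decoy* is an equilibrium other than $x^\star$.

## 4 Main results

Fix $\alpha,\lambda_0>0$. In Theorems 1 and 3 and Corollary 2, Assumptions 1 and 2 hold. The exceptional null sets may depend on these choices.

**Theorem 1 (Limits of $\alpha$-LinUCB).** For almost every $f$:

1. $\mathbb P_f$-almost surely, $x_t$ converges to a point $x_\infty\in S(f)$.
2. $\mathbb P_f(x_\infty=x)>0$ for every $x\in S(f)$.
3. $\mathbb P_f$-almost surely,
$$\mathcal R_T=\big(f(x^\star)-f(x_\infty)\big)\,T+O\big(\sqrt T\,\ell_T^{3/2}\big).$$

The width affects the probability of each limit, but not which limits are possible. Bounded convergence applied to $\mathcal R_T/T$ gives the criterion.

**Corollary 2 (Criterion for sublinear regret).** For almost every $f$, the following dichotomy holds. If $f$ has no decoy, then $\mathcal R_T=O(\sqrt T\,\ell_T^{3/2})$ almost surely and $\mathbb E_f\mathcal R_T=o(T)$. If $f$ has a decoy, then $\mathbb E_f\mathcal R_T/T$ has a positive limit.

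The next theorem describes the design matrix. The information collected in a direction $h\in\mathcal H$ is $I_T(h)=\sum_{t\le T}h(x_t)^2$.

**Theorem 3 (Growth of the design).** For almost every $f$, $\mathbb P_f$-almost surely, the following holds for all $h\in\mathcal H$ and large $T$. The constants $c,C>0$ depend on $h$ and on the run.

| First nonzero term of the 2-jet of $h$ at $x_\infty$ | Information |
|---|---|
| value | $I_T(h)\sim h(x_\infty)^2\,T$ |
| gradient | $c\sqrt{T/\ell_T}\le I_T(h)\le C\sqrt T\,\ell_T^{3/2}$ |
| Hessian | $I_T(h)\to\infty$ and $I_T(h)\le C\ell_T^3\log T$ |
| none, that is, $h\in N_{x_\infty}$ | $I_T(h)\le C$ |

The first-order part of the mechanism has a finite-time form, valid for every parameter and any noise.

**Proposition 4 (Stationarity).** Let $\mathcal X$ be a closed Riemannian manifold, and suppose that the Hessian of every $\theta\in\mathcal H$ has norm at most $\Lambda\|\theta\|$. If $f=\theta^\star\in\mathcal C_t(\beta)$, then
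$$|\operatorname{grad}f(x_t)|^2\le4L\,\frac{\max(\alpha^2,\beta^2)}{\alpha}\,\|\phi(x_t)\|_{V_t^{-1}},\qquad L=\Lambda\Big(\|\theta^\star\|+\frac{\alpha+\beta}{\sqrt{\lambda_0}}\Big).$$

The factor $(\alpha^2+\beta^2)/\alpha$ of Ben Yahmed et al. thus already arises from smoothness.

## 5 Proof sketch

Complete proofs are in Appendices A–E. We draw $f$ from $\pi$, so that $\hat\theta_t$ is a posterior mean and converges.

### 5.1 Learning two derivatives

*Step 1.* Every model in $\mathcal C_t(\alpha)$ lies below the maximal index, and nearly attains it at $x_t$. A smooth function has a small gradient wherever it is nearly maximal. All these models therefore nearly agree on the gradient at $x_t$. In the limit the posterior knows this gradient, so $x_\infty$ is a true critical point.

*Step 2.* We compute the posterior law of $A=\nabla^2f(x_\infty)$ in two ways. It is Gaussian, because $x_\infty$ is a function of the data. It is also a Gaussian reweighted by $|\det A|$, because $x_\infty$ is a critical point of $f$. The two descriptions agree only if $\det A$ is constant on the support. At a maximum, this forces the support to be one point.

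*Step 3.* The actions typically lie within about $t^{-1/4}$ of $x_\infty$. A function vanishing to order $k$ there collects information at most about $\sum_tt^{-k/2}$, which is finite for $k>2$.

### 5.2 Reaching every equilibrium

We first show that the true optimum is reached with positive probability. For a very small reward function, some histories keep the confidence sets valid. We scale the function up in finitely many steps, using a stability property of good histories.

If $f+h$ peaks at $x$ with $h\in N_x$, then $x$ is reached with positive probability under $f+h$. Such a run collects finite information about $h$, so it is also possible under $f$.

## 6 Success and failure cases

The statements below concern almost every reward function.

**Smooth bodies.** Let $\mathcal X\subset\mathbb R^d$, $d\ge2$, be a closed $C^{2,\gamma}$ hypersurface, or a body bounded by one. At a critical point $x$, both $\theta^\star$ and any $h\in N_x$ are normal to the hypersurface, so $h=c\theta^\star$. Then $0=\nabla^2h(x)=c\nabla^2f(x)$, and nondegeneracy (Lemma 6) gives $c=0$. There are no decoys, and every width succeeds. Flat pieces and non-convexity are allowed.

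**Rank-one matrices.** Let the actions be the matrices $uv^\top$, where $u$ and $v$ are unit vectors in dimensions at least two. Their convex hull is the nuclear-norm ball, which has flat faces and is non-smooth at every extreme point. The matrices $uv^\top$, $u'v^\top$, $uv'^\top$ and $u'v'^\top$, with $u'\perp u$ and $v'\perp v$, are derivatives of $\phi$ of order at most two. They span the whole space, so $N_x=\{0\}$ and every width succeeds.

The Hessian is essential here. For every singular triple $(s,u,v)$ of $\theta^\star$ with $s>0$, the model $s\,uv^\top$ peaks at $uv^\top$ and matches the value and gradient of $f$ there.

**A smooth failure.** On the circle, take $\phi(x)=(\cos x,\sin x,\cos2x,\sin2x)$. The function $h(x)=2\sin x-\sin2x$ belongs to $N_0$. For $f=\cos+\,h$, the function $f-h$ peaks at $0$, while $f(\pi/2)>f(0)$. So $0$ is a decoy, and translating $h$ shows that all nearby parameters have one. Every fixed width fails, although three derivatives at any point would determine $\theta^\star$.

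**Finite sets.** Here a 2-jet is just a value, and our decoys are those of Slivkins et al. (2025). On the diamond of Ben Yahmed et al., with vertices $\pm e_1,\pm ae_2$, the arm $e_1$ is a decoy whenever $0<\theta_1^\star<a|\theta_2^\star|$.

**GP-UCB.** Take $\mathcal X=[0,1]^D$ with a squared exponential kernel, or a Matérn kernel of smoothness $\nu>2$. The sample paths are $C^{2,\gamma}$. The space $\mathcal H$ is dense in $C^2$: it contains all polynomials in the Matérn case, and their products with a fixed Gaussian in the other. So Assumption 2 holds.

Let $x$ be critical with $A=\nabla^2f(x)\prec0$. In affine coordinates centred at $x$, the function $f(x)+\frac12z^\top Az-\sum_jr_j$ peaks at $x$ and has the 2-jet of $f$. By Lemma 6(c),
$$S(f)=\{x:\ x\text{ is a local maximiser of }f\text{ on its own face}\}.$$
Constant-width GP-UCB therefore converges, and never to an interior saddle. It can converge to any local maximum. It can also converge to any vertex of the cube, even one that minimises $f$.

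## Conclusion

With any fixed positive width, LinUCB learns the reward to second order at the action where it settles. It fails exactly when this knowledge can make a suboptimal action look optimal. Two questions remain open. The first is whether the result holds for every nondegenerate parameter and for non-Gaussian noise. The second is how long it takes to leave a saddle, which the logarithmic rate in Theorem 3 suggests can be very long.

## Appendix A. Preliminary results

Replacing $\phi,y_t,\alpha$ by $\phi/\sqrt{\lambda_0},\,y_t/\mu,\,\alpha/\mu$ leaves the actions unchanged. In Appendices A–D we therefore take $\mu=\lambda_0=1$. Write
$$\phi_t=\phi(x_t),\quad m_t=\hat\theta_t,\quad |v|_t=\|v\|_{V_t^{-1}},\quad w_t=|\phi_t|_t,\quad U_t=m_t(x_t)+\alpha w_t .$$
The norms $|v|_t\le\|v\|$ decrease to a seminorm $|v|_\infty$. Since $\Phi^\top(I+\Phi\Phi^\top)^{-1}\Phi\preceq I$ for any $\Phi$,
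$$\Big|\sum_{s<t}c_s\phi_s\Big|_t^2\le\sum_{s<t}c_s^2\qquad\text{for all reals }c_s.\tag{1}$$

**Gaussian measures.** We use the following standard facts (Bogachev, 1998). The measure $\pi$ is Gaussian on $C^2(\mathcal X)$, with Cameron–Martin space $\mathcal H$. Its support is the $C^2$-closure $\bar{\mathcal H}$. Translation by a Cameron–Martin vector preserves the null sets of a Gaussian measure. Fernique's theorem gives $\mathbb E\|f\|_{C^{2,\gamma}}^2<\infty$. Hence $\|h\|_{C^{2,\gamma}}\le C\|h\|$ on $\mathcal H$, and $\phi$ is $C^{2,\gamma}$ as an $\mathcal H$-valued map.

**The limiting posterior.** Let $\mathbb P$ be the joint law of $f\sim\pi$ and the rewards, and let $\mathcal F_t=\sigma(y_1,\dots,y_{t-1})$. Given $\mathcal F_t$, the function $f$ is Gaussian with mean $m_t$. The variance of $f(x)$ is $|\phi(x)|_t^2$, and likewise for derivatives.

By martingale convergence, $m_t\to m_\infty\in\bar{\mathcal H}$ in $C^2$ almost surely. Taking limits of characteristic functions extends the description of the posterior to $t=\infty$ (see also Bect et al., 2019). The same argument gives a Gaussian limiting posterior under any Gaussian prior.

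By Fubini's theorem, a $\mathbb P$-almost sure statement holds $\mathbb P_f$-almost surely for almost every $f$.

**Lemma 5 (Widths).** There are constants $p>2$ and $C$ such that every action sequence satisfies the following.

(a) $\sum_tw_t^p\le C$. Hence $w_t\to0$, and $\sum_{t\le n}w_t^2\le n\epsilon_n^2$ with $\epsilon_n=(C/n)^{1/p}$.

(b) For every finite-dimensional subspace $E$ and every finite set $I$ of rounds $t\ge\tau$,
$$\sum_{t\in I}w_t^2\le C\dim E\cdot\log\Big(1+\sum_{t\in I}|\phi_t|_\tau^2\Big)+C\sum_{t\in I}\operatorname{dist}(\phi_t,E)^2 .$$

*Proof.* (a) Let $D$ be the largest dimension of a component, and let $\varepsilon\le1$. Partition $\mathcal X$ into $O(\varepsilon^{-D})$ cells whose images have diameter at most $\varepsilon/2$. If the cell of $x_t$ has been sampled $k\ge1$ times, then $\phi_t$ is within $\varepsilon/2$ of the average of those $k$ features. By (1), $w_t\le\varepsilon/2+k^{-1/2}$. So $w_t>\varepsilon$ in only $O(\varepsilon^{-D-2})$ rounds. The $w_t$ are bounded, and $p=D+3$ works. The last claim follows from Hölder's inequality.

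(b) Put $\psi_t=V_\tau^{-1/2}\phi_t$. Since $V_t\succeq V_\tau+\sum_{s\in I,\,s<t}\phi_s\phi_s^\top$, the determinant lemma gives
$$\sum_{t\in I}\log(1+w_t^2)\le\log\det\Big(I+\sum_{t\in I}\psi_t\psi_t^\top\Big).$$
Apply Fischer's inequality to $E'=V_\tau^{-1/2}E$ and its orthogonal complement. The first block contributes at most $\dim E\cdot\log(1+\sum\|\psi_t\|^2)$. The second contributes at most $\sum\operatorname{dist}(\psi_t,E')^2\le\sum\operatorname{dist}(\phi_t,E)^2$. Finally, $w_t^2\le C\log(1+w_t^2)$. ∎

Call $g\in C^2$ *generic* if its critical points are nondegenerate and have distinct values. Critical points form a closed set and nondegenerate ones are isolated, so a generic $g$ has finitely many. Let $\operatorname{gap}(g)>0$ be the difference between its two largest critical values.

**Lemma 6 (Generic functions).**

(a) Almost every $f$ is generic.

(b) If $g_k\to g$ in $C^2$ and all these functions are generic, then $\liminf\operatorname{gap}(g_k)\ge\operatorname{gap}(g)$.

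(c) Among functions with a given 2-jet at $x$, peaking at $x$ is a $C^2$-open condition. If $f,g\in\bar{\mathcal H}$ have the same 2-jet at $x$ and $g$ peaks there, then $x\in S(f)$.

*Proof.* (a) By compactness, the first $N$ coordinates of $\phi$ form an injective immersion $\psi$ for some finite $N$. Condition on the other coefficients. Then $f=f_0+\langle\vartheta,\psi\rangle$, with $f_0\in C^2$ and $\vartheta$ standard Gaussian on $\mathbb R^N$.

On a chart of a face, $\{(x,\vartheta):\nabla f(x)=0\}$ is a $C^1$ manifold of dimension $N$, because $\psi$ is an immersion. Singular Hessians occur only at critical values of its projection to $\mathbb R^N$. These form a null set by Sard's theorem. Adding the equation $\partial_jf(x)=0$ gives a $C^1$ manifold of dimension $N-1$, whose projection is null.

Near any remaining $\vartheta$, the critical points are finitely many $C^1$ functions of $\vartheta$. The difference of the values at two of them, $x$ and $x'$, has gradient $\psi(x)-\psi(x')\ne0$. It therefore vanishes on a null set.

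(b) Suppose that $g$ peaks at $x$. There is a coordinate box $W$ around $x$ on which every $g'$ close to $g$ has $\partial_jg'<0$ and $\nabla^2g'\prec0$. Such a $g'$ has at most one critical point in $W$, and its maximisers lie in $W$. So for large $k$, the non-maximal critical points of $g_k$ lie outside $W$. Their limit points are critical points of $g$ other than $x$, which proves (b).

(c) If $g'$ as above has the 2-jet of $g$ at $x$, then $x$ is its only critical point in $W$. Hence $g'$ peaks at $x$.

For the second claim, take $h_k\in\mathcal H$ with $h_k\to g-f$ in $C^2$. The 2-jets of $h_k$ at $x$ tend to zero, and the jet map has a linear right inverse on its finite-dimensional range. Subtracting a correction that tends to zero, we may assume $h_k\in N_x$. Then $f+h_k$ peaks at $x$ for large $k$. ∎

**The Kac–Rice formula.** Let $B$ be a relatively compact open subset of a chart of a face. For $x\in B$, the Gaussian vector $\nabla f(x)$ is nondegenerate. Let $\kappa(x)>0$ be its density at zero. Let $\pi^x$ be the law of $f$ given $\nabla f(x)=0$. This law is Gaussian, with Cameron–Martin space $\{h\in\mathcal H:\nabla h(x)=0\}\supseteq N_x$. For every measurable $\Psi\ge0$,
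$$\int\sum_{x\in B:\,\nabla f(x)=0}\Psi(x,f)\,\pi(df)=\int_B\kappa(x)\int\Psi(x,f)\,|\det\nabla^2f(x)|\,\pi^x(df)\,dx.\tag{2}$$
For bounded continuous $\Psi$, this is Theorem 6.4 of Azaïs and Wschebor (2009). It applies to a $C^1$ Gaussian field with nondegenerate marginals and almost surely no degenerate zeros, here $\nabla f$. Both sides define finite measures, so (2) extends to measurable $\Psi$. On a zero-dimensional face, (2) is trivial, with $\pi^x=\pi$ and $\kappa=\det=1$. Countably many sets $B$ cover $\mathcal X$.

## Appendix B. The limit is an equilibrium

**Lemma 7 (First order).** $\mathbb P$-almost surely, $x_t$ converges to a critical point $x_\infty$ of $f$, and $U_t\to f(x_\infty)=m_\infty(x_\infty)$. The point $x_\infty$ is the unique maximiser of $m_\infty$, and every $\partial_jm_\infty(x_\infty)$ is negative.

*Proof.* By Dini's theorem, $|\phi(\cdot)|_t$ converges uniformly. So $U_t\to U_\infty=\max(m_\infty+\alpha|\phi|_\infty)$. Let $Z=\{m_\infty=U_\infty\}$. Since $w_t\to0$, every limit point of $(x_t)$ lies in $Z$. For $x\in Z$ and all $x'$,
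$$0\le\alpha|\phi(x')|_\infty\le m_\infty(x)-m_\infty(x').$$
Hence $|\phi(x)|_\infty=0$, $\nabla m_\infty(x)=0$ and $\partial_jm_\infty(x)\le0$. Let $\partial$ be any coordinate derivative with $\partial m_\infty(x)=0$. Letting $x'\to x$ along that coordinate gives $|\partial\phi(x)|_\infty=0$.

Given $\mathcal F_\infty$, the variables $f(x)$ and $\partial f(x)$ thus have zero variance. They equal $U_\infty$ and $0$ respectively. This holds simultaneously for all such $x$. Indeed, the sets $Z$ and $Z\cap\{\partial m_\infty=0\}$ are fixed under the conditional law, so we can use countable dense subsets and continuity.

Every point of $Z$ is therefore a critical point of $f$ with value $U_\infty$. As $f$ is generic, $Z$ is a single point $x_\infty$. If $\partial_jm_\infty(x_\infty)$ vanished, so would $\partial_jf(x_\infty)$, contradicting nondegeneracy. ∎

**Proposition 8 (The Hessian is learned).** $\mathbb P$-almost surely, the law of $\nabla^2f(x_\infty)$ given $\mathcal F_\infty$ is the point mass at $\nabla^2m_\infty(x_\infty)$. This matrix is negative definite.

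*Proof.* Fix $B$ in a face of positive dimension. Write $\omega=(y_t)_{t\ge1}$, so that $x_\infty$ is a function of $\omega$, left undefined if the actions do not converge. Put $A=\nabla^2f(x_\infty)$. Let $\mathbb P^x$ be the joint law of $(f,\omega)$ when $f\sim\pi^x$ and the same algorithm is run.

For measurable $G\ge0$, apply (2) to $\Psi(x,f)=\mathbb E_f[G(\nabla^2f(x),\omega);\,x_\infty=x]$. Since $x_\infty$ is $\mathbb P$-almost surely critical,
$$\mathbb E\big[G(A,\omega);\,x_\infty\in B\big]=\int_B\kappa(x)\,\mathbb E^x\big[G(A,\omega)\,|\det A|;\,x_\infty=x\big]\,dx.\tag{3}$$

Under $\mathbb P$, the law of $A$ given $\omega$ is a Gaussian $\nu_\omega$ with mean $A_0=\nabla^2m_\infty(x_\infty)$. Under $\mathbb P^x$ the prior is also Gaussian, so the law of $\nabla^2f(x)$ given $\omega$ is a Gaussian $\nu^x_\omega$. Its mean and covariance are limits of the finite-time regression formulae, hence jointly measurable in $(x,\omega)$.

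Define $\nu'_\omega=\nu_\omega^{x_\infty(\omega)}$ and the finite measure $Q(d\omega)=\int_B\kappa(x)\,\mathbb P^x(d\omega;\,x_\infty=x)\,dx$. Then (3) reads
$$\mathbf 1\{x_\infty\in B\}\,\mathbb P(d\omega)\,\nu_\omega(dA)=Q(d\omega)\,|\det A|\,\nu'_\omega(dA).$$
By uniqueness of disintegration, for $\mathbb P$-almost every $\omega$ with $x_\infty\in B$ there is $c\in(0,\infty)$ such that
$$\nu_\omega(dA)=c\,|\det A|\,\nu'_\omega(dA).$$

Let $\mathcal A$ be the support of $\nu'_\omega$, an affine space of symmetric matrices. The polynomial $\det$ is not identically zero on $\mathcal A$, so it is nonzero almost everywhere there. The two Gaussians are thus equivalent, and both have support $\mathcal A$. Their density ratio is $e^q$ for a polynomial $q$, so $c^2\det^2=e^{2q}$ on $\mathcal A$.

Restrict this identity to a line and extend it to complex arguments. It shows that $\det$ is a polynomial without complex roots on that line. Hence $\det$ is a nonzero constant on $\mathcal A$.

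Now $A_0\in\mathcal A$, and $A_0\preceq0$ by Lemma 7, so $A_0\prec0$. If $A_0+K\in\mathcal A$, then $\det(A_0+sK)=\det A_0$ for all real $s$. All eigenvalues of the symmetric matrix $(-A_0)^{-1/2}K(-A_0)^{-1/2}$ therefore vanish, and $K=0$. Thus $\mathcal A=\{A_0\}$. ∎

This proof uses only that $x_\infty$ is a critical point of $f$, determined by the data, at which $\nabla^2m_\infty\preceq0$. It applies to any policy with these properties.

*Proof of Theorem 1(1).* By Lemma 7 and Proposition 8, $m_\infty$ peaks at $x_\infty$ and has the 2-jet of $f$ there. Apply Lemma 6(c). ∎

## Appendix C. Growth of the design and regret

Fix a finite atlas. Let $\xi_t$ be the largest of the ratios $|\partial(f-m_t)(x_t)|/|\partial\phi(x_t)|_t$, over all coordinate derivatives $\partial$ in all charts containing $x_t$. Given $\mathcal F_t$, each ratio is the modulus of a standard Gaussian. So $\mathbb E[e^{\xi_t^2/4}\mid\mathcal F_t]\le C$.

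Put $\Gamma_t=1+\sum_{s\le t}w_s^2$. The weights $w_t^p$ and $w_t^2/\Gamma_t^2$ are $\mathcal F_t$-measurable, and their sums are bounded by constants. Taking expectations shows that almost surely
$$\sum_tw_t^p\,e^{\xi_t^2/4}<\infty,\qquad\sum_t\frac{w_t^2}{\Gamma_t^2}\,e^{\xi_t^2/4}<\infty.\tag{4}$$

Fix a run on which $f$ is generic and (4), Lemma 7 and Proposition 8 hold. The symbol $\lesssim$ hides constants that depend on the run. Per-round bounds hold for large $t$, and earlier rounds add $O(1)$ to any sum. In a chart of the atlas, translated so that $x_\infty=0$, write $x_t=(z_t,r_t)$ and $\rho_t=|z_t|^2+|r_t|$.

*Step 1: localisation.* Every $\theta\in\mathcal C_t(\alpha)$ satisfies $\theta\le U_t$ on $\mathcal X$ and $\theta(x_t)\ge U_t-2\alpha w_t$. These functions are bounded in $C^2$ uniformly in $t$, because $m_t$ converges and $\|\theta-m_t\|\le\alpha$. For a large enough constant $L$, moving $z_t$ by $\nabla\theta(x_t)/L$ stays in the chart and increases $\theta$ by at least $|\nabla\theta(x_t)|^2/(2L)$. So $|\nabla\theta(x_t)|^2\le4L\alpha w_t$. Applying this to the centre and to every other point of $\mathcal C_t(\alpha)$ gives
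$$|\nabla m_t(x_t)|^2+\sum_i|\partial_{z_i}\phi(x_t)|_t^2\lesssim w_t.\tag{5}$$

Near $x_\infty$ we have $\partial_jm_t\le-c<0$. Also $m_t(z_t,0)\le U_t=m_t(x_t)+\alpha w_t$. Hence $|r_t|\lesssim w_t$. Since $\nabla^2f(x_\infty)$ is invertible, $|z_t|\lesssim|\nabla f(x_t)|+|r_t|$. With (5) and the first sum in (4), we obtain
$$\rho_t\lesssim w_t(1+\xi_t^2)\lesssim w_t\log(e+1/w_t),\tag{6}$$
where the right side is read as $0$ if $w_t=0$.

*Step 2: total width.* Let $E$ be the span of $\phi$ and all its first and second derivatives at $x_\infty$. By Taylor's theorem and (6),
$$\operatorname{dist}(\phi_t,E)^2\lesssim\rho_t^{2+\gamma}\lesssim w_t^{2+\gamma/2}.$$
Apply Lemma 5(b) with $\tau=1$. Since $w_t\to0$, its last term can be absorbed into the left side, up to a constant. So $\sum_{t\in I}w_t^2\lesssim\log(2+|I|)$ for every finite $I$. In particular, the $k$th largest $w_t^2$ is $\lesssim\log(2+k)/k$. Therefore
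$$\Gamma_T\lesssim\log T,\qquad\sum_t\rho_t^{2+\gamma}<\infty.\tag{7}$$

*Step 3: dyadic blocks.* Let $I=[\tau,2\tau)$ with $\tau$ large. By (7), some $s\in[\tau/2,\tau]$ has $w_s^2\lesssim(\log\tau)/\tau$. For $t\in I$,
$$\phi_t=\phi_s+\nabla\phi(x_s)(z_t-z_s)+O(\rho_s+\rho_t).$$
Using (5) at time $s$ gives $|\phi_t|_\tau\le|\phi_t|_s\lesssim w_s+\rho_s+\rho_t$. By (6) and (7), treating widths below $1/\tau$ separately, $\sum_{t\in I}|\phi_t|_\tau^2\lesssim\log^3\tau$. Lemma 5(b) and (7) now give
$$\sum_{t\in I}w_t^2\lesssim\ell_\tau.\tag{8}$$

Split $\sum_{t\in I}w_t^2(1+\xi_t^2)^2$ according to whether $\xi_t^2\le16\ell_\tau$. The rounds where this holds contribute $\lesssim\ell_\tau^3$, by (8). In the others, $(1+\xi_t^2)^2\lesssim e^{\xi_t^2/4}/\log^2\tau$, so they contribute $O(1)$ by (4) and (7). Thus $\sum_{t\in I}\rho_t^2\lesssim\ell_\tau^3$. Summing over dyadic blocks, with Cauchy–Schwarz in each block for the first bound, gives
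$$\sum_{t\le T}\rho_t\lesssim\sqrt T\,\ell_T^{3/2},\qquad\sum_{t\le T}\rho_t^2\lesssim\ell_T^3\log T.\tag{9}$$

*Step 4: rounds off the face.* Suppose that $r_{t,j}>0$ and $t$ is large. Then $w_t>0$ by Step 1, and the index is stationary in $r_j$ at $x_t$:
$$\alpha\langle V_t^{-1}\phi_t,\partial_j\phi(x_t)\rangle=-w_t\,\partial_jm_t(x_t)\ge cw_t.$$
Let $v=\partial_j\phi(x_\infty)$. Since $\|V_t^{-1}\phi_t\|\le w_t$ and $\partial_j\phi(x_t)\to v$, we get $\langle V_t^{-1}\phi_t,v\rangle\gtrsim w_t$. By the Sherman–Morrison formula,
$$|v|_t^2-|v|_{t+1}^2=\frac{\langle V_t^{-1}\phi_t,v\rangle^2}{1+w_t^2}\gtrsim w_t^2\gtrsim r_{t,j}^2.$$
The left side is nonnegative in every round and has a finite sum. Hence
$$\sum_t|r_t|^2<\infty.\tag{10}$$

*Proof of Theorem 1(3).* Since $x_\infty$ is critical, $|f(x_t)-f(x_\infty)|\lesssim\rho_t$. Apply (9). ∎

*Proof of Theorem 3.* The first row follows from $x_t\to x_\infty$. In the other three rows, Taylor's theorem bounds $h(x_t)^2$ by a constant times $\rho_t$, $\rho_t^2$ and $|r_t|^2+\rho_t^{2+\gamma}$ respectively. The upper bounds follow from (9), (10) and (7).

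For the lower bounds, Cauchy–Schwarz gives
$$\langle h,v\rangle^2\le\big(\|h\|^2+I_T(h)\big)\,|v|_s^2\qquad(s\le T,\ v\in\mathcal H).\tag{11}$$
Suppose that $\partial_{z_i}h(x_\infty)\ne0$. By (8), some $s\in[T/3,T]$ has $w_s^2\lesssim\ell_T/T$. Taking $v=\partial_{z_i}\phi(x_s)$ and using (5) gives $I_T(h)\gtrsim\sqrt{T/\ell_T}$.

Suppose that $\partial_{z_i}\partial_{z_k}h(x_\infty)\ne0$. For $v=\partial_{z_i}\partial_{z_k}\phi(x_\infty)$, Proposition 8 says that $|v|_T\to0$. So (11) forces $I_T(h)\to\infty$. ∎

## Appendix D. Every equilibrium is a possible limit

Fix a Borel set of full $\pi$-measure consisting of generic $f$ for which, $\mathbb P_f$-almost surely:

- $x_t$ converges to a critical point $x_\infty$ of $f$, and $U_t\to f(x_\infty)$;
- $\sum_th(x_t)^2<\infty$ for all $h\in N_{x_\infty}$.

Call its elements *regular*. A regular $f$ is *successful* if $\mathbb P_f(x_\infty=x^\star)>0$.

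### D.1 The optimum

The first $n$ actions are functions of $y=(y_1,\dots,y_n)$. Call a continuous function $g$ *reachable* if, for every $\varepsilon>0$, there are arbitrarily large $n$ for which the set of $y\in\mathbb R^n$ satisfying
$$\frac1n\sum_{s\le n}g(x_s)\ge\max g-\varepsilon,\qquad\Big|\sum_{s\le n}(y_s-g(x_s))\phi_s\Big|_{n+1}\le\varepsilon\sqrt n\tag{12}$$
has positive Lebesgue measure. Under every $\mathbb P_f$, the vector $y$ has an everywhere positive density.

**Lemma 9 (Stability of good histories).**

(a) Every $g\in\mathcal H$ with $\|g\|\le\alpha/2$ is reachable.

(b) Every successful function is reachable.

(c) If $g$ is reachable, then almost every $f$ with $3\|f-g\|_0<\operatorname{gap}(f)$ is successful.

*Proof.* (a) Consider the $y$ with $|y_s-g(x_s)|\le\alpha/(2\sqrt n)$ for all $s\le n$. They form a set of positive measure. By (1), $\|m_t-g\|_{V_t}\le\|g\|+\alpha/2\le\alpha$ for $t\le n$. So $g\in\mathcal C_t(\alpha)$, and $\max g-g(x_t)\le2\alpha w_t$. Lemma 5(a) and (1) give (12) for large $n$.

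(b) Let $f$ be successful and $M_t=\sum_{s<t}\eta_s\phi_s$. Then $\mathbb E_f|M_{t+1}|_{t+1}^2\le\mathbb E_f|M_t|_t^2+\mathbb E_fw_t^2$, so $\mathbb E_f|M_{n+1}|_{n+1}^2\le n\epsilon_n^2$. The second condition in (12), with $g=f$, thus holds with probability tending to one. The first holds eventually on the event $\{x_\infty=x^\star\}$, which has positive probability.

(c) Fix $\varepsilon>0$. Let $\mathcal B$ be the set of regular, unsuccessful $f$ with $\operatorname{gap}(f)\ge3\|f-g\|_0+3\varepsilon$. It suffices to show that $\pi(\mathcal B)=0$. For $f\in\mathcal B$, $\mathbb P_f$-almost surely,
$$\lim_tU_t\le\max f-3\|f-g\|_0-3\varepsilon.\tag{13}$$

Take $n$ as in the definition of reachability. Consider runs whose first $n$ rewards are fixed to be $y$, and whose later rewards are generated by $f$. For each $f\in\mathcal B$, (13) holds almost surely in this run for Lebesgue-almost every $y$. By Fubini's theorem, we can fix one $y$ satisfying (12) for which this is true for $\pi$-almost every $f\in\mathcal B$.

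Draw $f\sim\pi$ and run from this fixed $y$. Introduce fresh observations $y'_s=f(x_s)+\eta'_s$ for $s\le n$. For $t>n$, let $m'_t$ be the ridge estimate computed with $y'$ in place of $y$. The first $n$ actions are deterministic, and later actions depend only on later rewards. So $m'_t$ and $V_t^{-1}$ describe the true posterior given $(y',y_{n+1},\dots,y_{t-1})$.

Let a bar denote the average over $x_1,\dots,x_n$. By (1), $|\bar\phi|_t\le n^{-1/2}$. We have $U_t\ge\bar m_t$, and
$$\bar m_t-\bar m'_t=\Big\langle\bar\phi,\ V_t^{-1}\sum_{s\le n}\big[(y_s-g(x_s))+(g-f)(x_s)-\eta'_s\big]\phi_s\Big\rangle .$$
By (12) and (1), the first two terms in the bracket contribute at most $\varepsilon$ and $\|f-g\|_0$ in absolute value. Also $\bar f\ge\max f-2\|f-g\|_0-\varepsilon$, by (12). Hence
$$U_t\ge\max f-3\|f-g\|_0-2\varepsilon-\zeta_t,\qquad\zeta_t=|\bar m'_t-\bar f|+\frac1{\sqrt n}\Big|\sum_{s\le n}\eta'_s\phi_s\Big|_{n+1}.$$

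The posterior variance of $\bar f$ is at most $1/n$, and $|\phi_s|_{n+1}\le w_s$. So $\mathbb E\zeta_t\le n^{-1/2}+\epsilon_n$. By (13), $\liminf\zeta_t\ge\varepsilon$ almost surely on $\{f\in\mathcal B\}$. Fatou's lemma gives $\varepsilon\,\pi(\mathcal B)\le n^{-1/2}+\epsilon_n$. Let $n\to\infty$. ∎

**Proposition 10.** Almost every $f$ is successful.

*Proof.* Fix a generic $f_0\in\bar{\mathcal H}$ and let $\delta=\operatorname{gap}(f_0)/10$. By Lemma 6(b), $f_0$ has an open $C^2$-neighbourhood $O$ on which $\|f-f_0\|_0<\delta$, and on which generic functions have gap above $9\delta$. For $c>0$, the open set $cO$ meets the support of $\pi$, so it has positive measure.

Call $c$ *good* if $cO$ contains a reachable function. As $O$ meets $\mathcal H$, all small $c$ are good by Lemma 9(a).

Let $g\in cO$ be reachable, and let $c\le c'\le c(1+\delta/\|f_0\|_0)$. Every generic $f\in c'O$ satisfies
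$$3\|f-g\|_0\le3\big(c'\delta+(c'-c)\|f_0\|_0+c\delta\big)\le9c'\delta<\operatorname{gap}(f).$$
By Lemma 9(c), almost every $f\in c'O$ is successful. By Lemma 9(b), $c'$ is good.

Finitely many such steps reach $c'=1$, so almost every $f\in O$ is successful. By separability, countably many sets $O$ cover the generic elements of $\bar{\mathcal H}$. ∎

### D.2 Proof of Theorem 1(2)

We must apply Proposition 10 to $f+h$, where $h$ depends on $f$. Formula (2) allows this.

Let $\mathcal Z$ be the $\pi$-null set of functions that are not successful. Let $(h_k)$ be dense in $\mathcal H$, and let $h_k^x$ be the orthogonal projection of $h_k$ onto $N_x$, which is measurable in $x$. Applying (2) to $\Psi=\mathbf 1_{\mathcal Z}(f)$ shows that, for almost every $x\in B$,
$$\pi^x\big(f\in\mathcal Z,\ \det\nabla^2f(x)\ne0\big)=0.$$
Translation by $h_k^x$ preserves $\pi^x$-null sets and does not change $\nabla^2f(x)$. So the right side of (2) also vanishes for $\Psi=\mathbf 1_{\mathcal Z}(f+h_k^x)$. Hence, for almost every $f$, the function $f+h_k^x$ is successful for every $k$ and every critical point $x$ of $f$.

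Fix such an $f$ and $x\in S(f)$. The point $x$ is critical for $f$. By the openness in Lemma 6(c), $g=f+h$ peaks at $x$ for some $h=h_k^x$. Since $g$ is successful, the event
$$\mathcal E=\Big\{x_t\to x,\ \sum_th(x_t)^2<\infty\Big\}$$
has $\mathbb P_g(\mathcal E)>0$.

With $\eta_s=y_s-g(x_s)$, the likelihood ratio of $\mathbb P_f$ to $\mathbb P_g$ on the first $t$ rewards is
$$\exp\Big(-\sum_{s\le t}h(x_s)\eta_s-\frac12\sum_{s\le t}h(x_s)^2\Big).$$
Under $\mathbb P_g$, the martingale in the exponent converges almost surely on $\mathcal E$, where its predictable variation is finite. So the ratio has a limit $R_\infty$ that is positive on $\mathcal E$. This limit is the density of the absolutely continuous part of $\mathbb P_f$ with respect to $\mathbb P_g$. Therefore
$$\mathbb P_f(x_\infty=x)\ge\mathbb E_g[R_\infty\mathbf 1_{\mathcal E}]>0.\qquad∎$$

## Appendix E. Proof of Proposition 4

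Write $w_t=\|\phi(x_t)\|_{V_t^{-1}}$. Every $\theta\in\mathcal C_t(\alpha)$ has Hessian bounded by $L$, and is within $2\alpha w_t$ of its maximum at $x_t$. A geodesic step along $\operatorname{grad}\theta(x_t)/L$ increases $\theta$ by at least $|\operatorname{grad}\theta(x_t)|^2/(2L)$. So $|\operatorname{grad}\theta(x_t)|^2\le4L\alpha w_t$.

Let $K=\max(1,\beta/\alpha)$ and $v=(\theta^\star-\hat\theta_t)/K$. Then $\hat\theta_t\pm v\in\mathcal C_t(\alpha)$, and
$$\theta^\star=\tfrac{K+1}2(\hat\theta_t+v)-\tfrac{K-1}2(\hat\theta_t-v).$$
The triangle inequality gives $|\operatorname{grad}f(x_t)|^2\le4LK^2\alpha w_t$. ∎
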